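\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\kld}[2]{\mathrm{KL}({#1}\,\|\,{#2})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{The Marginal-Likelihood Bound for Gradient Descent\\ with Diverging Initial Logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian classifier that fits a sample $S$ of size $n$ has test error at most about $\ln(1/P(S))/n$, where $P(S)$ is the probability that a freshly initialized network labels $S$ correctly.
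This bound has been used to explain why neural nets generalize, under the unproved assumption that gradient descent behaves like a Bayesian sampler.
We resolve, up to a factor $O(\ln n)$, whether it holds for constant-kernel models trained on the cross-entropy loss.
When the initial logits diverge, it holds for plain gradient descent, with no dependence on the margin, the dimension or the width, provided that the tangent kernel is comparable to the kernel of the prior.
This covers wide one hidden layer nets in the standard parameterization on arbitrary data, and wide deep nets on separated data.
Neither hypothesis can be dropped: without either one, the test error can be a constant while $\ln(1/P(S))=O(\ln n)$.
\end{abstract}

\section{Introduction}

Neural classifiers often generalize although they are able to fit arbitrary labels.
One proposed explanation is that a random initialization already favors the right functions.
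Let $P(S)$ be the probability that a network at initialization classifies an i.i.d.\ sample $S$ of size $n$ correctly.
By a theorem of McAllester \cite{mcallester}, with probability $1-\delta$ over $S$, a random network conditioned on fitting $S$ has average test error at most
\begin{equation}
\frac{\ln(1/P(S))+\ln(1/\delta)+2\ln n+1}{n}.
\label{eq:bayes}
\end{equation}
Valle-P\'erez, Camargo and Louis \cite{vcl,vl} evaluated such bounds in the infinite-width limit and found that they follow the test error of trained nets.
However, a trained net is not a conditioned random net.
These works assume that the two behave alike, and the evidence for this is experimental \cite{mingard}.
To our knowledge, it has remained open whether gradient descent on a classification loss satisfies a bound like (\ref{eq:bayes}), even for a linear model.

The difficulty is that $P(S)$ involves only signs of logits, whereas dimension-free guarantees for gradient descent involve a margin.
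We address it with an idea of Golikov \cite{golikov}, who classified infinite-width limits but did not study generalization bounds.
He observed that the logits of a classifier may be allowed to diverge, and that the cross-entropy loss then acts as a hinge-type loss whose gradient sees only signs.
In some of his limits the initial function also stays of the same order as its updates.
Training in such a regime is as scale-free as $P(S)$, and it remembers the prior.
We obtain four results.

\begin{enumerate}
\item We bound the test error of a constant-kernel model trained with SGD in terms of a marginal likelihood. The bound is non-asymptotic, and its constants do not depend on the scale of the initial logits (Proposition~\ref{prop:main}).
\item Letting this scale diverge, we obtain (\ref{eq:bayes}) for gradient descent, up to a factor $O(\ln n)$ and the ratio between the tangent and the prior kernels (Proposition~\ref{prop:hard}). This ratio is one in the shallow standard parameterization, and we bound it for deep nets (Proposition~\ref{prop:deep}).
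\item At every fixed scale of the initial logits the bound is false, whatever the stopping time (Proposition~\ref{prop:bounded}).
\item It is also false for a ReLU net under the NTK scaling if the inputs may cluster, even when the logits diverge (Proposition~\ref{prop:ntk}).
\end{enumerate}

All our results concern models with constant kernels; we prove nothing about limits in which kernels evolve.

\section{Training a constant-kernel model with SGD}
\label{sec:main}

In this section we define the dynamics, state a condition on its two kernels, and give the main bound.

Let $S=(x_i,y_i)_{i=1}^n$, $n\ge2$, be i.i.d.\ from an arbitrary distribution $\DD$ with labels in $\{-1,1\}$.
Write $\ell(u)=\ln(1+e^{-u})$ and $\chi(u)=-\ell'(u)=1/(1+e^u)$.
Fix non-empty batches $B_k\subseteq[n]$; if batches are drawn at random, independently of everything else, we condition on them.
The batch loss is $L_k(f)=|B_k|^{-1}\sum_{i\in B_k}\ell(y_if(x_i))$.

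Let $K$ and $\Theta$ be measurable positive semi-definite kernels with $\Theta(x,x)\le1$.
Let $G$ be a centered Gaussian process with covariance $K$.
For a logit scale $s>0$ and a learning rate $\eta\in(0,1]$, consider $T\ge1$ steps of
\begin{equation}
f^{(0)}=sG,\qquad
f^{(k+1)}(x)=f^{(k)}(x)+\frac{\eta}{|B_k|}\sum_{i\in B_k}y_i\,\chi\bigl(y_if^{(k)}(x_i)\bigr)\,\Theta(x,x_i).
\label{eq:dyn}
\end{equation}
The test and train errors are averaged over the initialization, and a zero logit counts as a mistake:
\[
\err(S)=\PP_{G,\,(x,y)\sim\DD}\{yf^{(T)}(x)\le0\},\qquad
\herr(S)=\frac1n\sum_{i=1}^n\PP_G\{y_if^{(T)}(x_i)\le0\}.
\]

Equation (\ref{eq:dyn}) describes three kinds of networks with $d$ output weights $a_r\sim\NN(0,s^2/d)$.
\begin{enumerate}
\item[(a)] Take any network $\sum_ra_r\Phi_r(x)$ and train only the $a_r$, with learning rate $\eta/d$. Given the hidden weights, (\ref{eq:dyn}) is exact at every width, with $\Theta(x,x')=K(x,x')=d^{-1}\sum_r\Phi_r(x)\Phi_r(x')$.
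\item[(b)] Take $\sum_ra_r\phi(w_r^Tx)$ with a Lipschitz $\phi$ and $w_r\sim\NN(0,I)$, and train both layers with the common learning rate $\eta/d$. This is the standard parameterization. For fixed $s$ and $T$, the vectors $w_r$ move by amounts of order $d^{-3/2}$, which changes logits by $O(1/d)$ in probability. Hence the limit $d\to\infty$ is (\ref{eq:dyn}) with $\Theta(x,x')=K(x,x')=\EE\,\phi(w^Tx)\phi(w^Tx')$.
\item[(c)] Train all layers of a deep net under the NTK scaling. The limit is (\ref{eq:dyn}), where $K$ is the covariance at initialization and $\Theta$ is the neural tangent kernel \cite{jacot,lee}.
\end{enumerate}
In (b) and (c) the logits converge in distribution, and the set of mistaken logits is closed.
An upper bound on $\err(S)$ therefore also bounds the $\limsup$ of the error of the width-$d$ net.

\begin{condition}
\label{cond}
Let $\kappa\ge1$. A finite collection of inputs is $\kappa$-comparable if the Gram matrices of the two kernels on it satisfy $K\preceq\Theta\preceq\kappa K$.
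\end{condition}

Let $\pi_\kappa(S)$ be the probability, given $S$, that the inputs of $S$ together with $n$ fresh inputs violate Condition~\ref{cond}.
In cases (a) and (b) we have $\kappa=1$ and $\pi_\kappa=0$ for every $\DD$.
Define
\begin{equation}
Z(S)=\EE_G\exp\Bigl(-\frac{\eta}{s^2}\sum_{k<T}L_k(sG)\Bigr),\qquad \Gamma(S)=\ln\frac1{Z(S)}.
\label{eq:Z}
\end{equation}
For full batches and $\eta T=ns^2$, we have $Z(S)=\EE_G\prod_i(1+e^{-sy_iG(x_i)})^{-1}$.
This is the usual marginal likelihood of Gaussian process classification with prior $sG$.
The next statement is proved in Appendix~\ref{app:main}.

\begin{prop}
\label{prop:main}
For every $\kappa\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,
\begin{equation}
\err(S)\le2\,\herr(S)+\frac{108\,\kappa\,\Gamma(S)\ln(2n)+3\ln(1/\delta)+9}{n}+\pi_\kappa(S).
\label{eq:main}
\end{equation}
For full batches and $\eta T\ge ns^2$, the term $2\,\herr(S)$ can be omitted if $108$ is replaced by $113$.
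\end{prop}

The essential point is that $s$ enters only through $\Gamma(S)$.
The standard analysis bounds the squared kernel norm of $f^{(T)}-f^{(0)}$ by $O(s^2\Gamma)$.
Norm-based arguments thus give the rate $s^2\Gamma/n$ at best, which is of no use when logits diverge.

The proof views training as a map applied to a Gaussian vector.
First, this map is a contraction and the loss is nearly homogeneous, so both the displacement and its Jacobian have mean square $O(\kappa\Gamma)$.
Second, such a map produces a law within $O(\kappa\Gamma\ln n)$ of a Gaussian in relative entropy, once we add a polynomially small noise for the sake of analysis.
Third, this noise could flip predictions with tiny margins, so we remove it along a subspace spanned by data points.
The trained weights are almost orthogonal to this subspace.
That event is rare enough under the prior to pay for a union bound over the subspace.

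\section{Matching the guarantee of a Bayesian classifier}

We now return to $P(S)=\PP_G\{y_iG(x_i)>0\text{ for all }i\}$.

\subsection{Diverging initial logits}

The normalized logits $f/s$ start at $G$ and move with steps of size $\eta/s$.
As $s\to\infty$, the weight $\chi(yf)$ tends to the indicator of a mistake.
In the notation of \cite{golikov}, $s\propto d^{q_\sigma+1/2}$, and this regime is the small-step counterpart of the limit model on the ray $q_\sigma>-1/2$, $q_\sigma+\tilde q=-1/2$.

\begin{prop}
\label{prop:hard}
Fix $\DD,n,\kappa,\eta,\delta$ and use full batches.
Let $s\to\infty$ with any $T=T(s)$ such that $ns^2/\eta\le T\le e^{o(s)}$.
Then with probability at least $1-\delta-o(1)$ over $S$,
\[
\err(S)\le\frac{113\,\kappa\ln(2n)\ln(1/P(S))+3\ln(1/\delta)+10}{n}+\pi_\kappa(S).
\]
\end{prop}

The proof is in Appendix~\ref{app:hard}.
No tuned stopping time is needed: every sufficiently large power of $s$ will do.

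For $\kappa=1$ the rate is optimal up to $O(\ln n)$.
Indeed, let $K=\Theta$ be the identity kernel on $m+1$ points, of which $m\le n$ have mass $1/n$ each.
Then $\ln(1/P(S))\le(m+1)\ln2$.
Each of these $m$ points is unseen with probability at least $1/4$, so $\EE\,\err(S)\ge m/(8n)$.

\subsection{Deep nets}

Consider case (c) for a fully-connected net with $H$ hidden layers, no biases and unit inputs.
Let the activation $\phi$ be non-polynomial, with $\EE\,\phi(g)^2=1$ and $\EE\,\phi'(g)^2<\infty$ for $g\sim\NN(0,1)$.
Divide both kernels by the constant $\Theta(x,x)$.
Appendix~\ref{app:deep} establishes the following.

\begin{prop}
\label{prop:deep}
For every integer $J\ge1$ there is $\kappa_J<\infty$, depending only on $\phi$, $H$ and $J$, with this property.
Any $2n$ unit inputs whose distinct members satisfy $|x^Tx'|^J\le1/(4n)$ are $\kappa_J$-comparable.
For one hidden ReLU layer, $\kappa_J=O(J)$.
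\end{prop}

For example, let inputs be uniform on the sphere in $\RR^p$, let $n$ be polynomial in $p$, and let labels be arbitrary.
All inner products are at most $p^{-1/3}$ in absolute value, except with probability $4n^2e^{-p^{1/3}/2}$.
Hence Proposition~\ref{prop:hard} applies at any fixed depth, with a constant $\kappa$ and a negligible $\EE\,\pi_\kappa$.
For one hidden ReLU layer, a constant bound $|x^Tx'|\le c<1$ already gives $\kappa=O(\ln n)$.

\subsection{Both hypotheses are needed}

Below, $c>0$ and $n_0$ are absolute constants.
The first example is a linear model, so its two kernels coincide.

\begin{prop}
\label{prop:bounded}
Let $K(x,x')=\Theta(x,x')=x^Tx'$ and $\eta=1$, and use full batches.
For every $s>0$ and $n\ge n_0$ there is a distribution with inputs in the unit ball such that $P(S)\ge c/((1+s)n^5)$ for all $S$, and yet, with probability at least $0.99$ over $S$,
\[
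\err(S)\ge1/9\quad\text{for every }T\ge1.
\]
\end{prop}

This distribution has margin below $n^{-3}$ and dimension above $n^3$, so margin bounds and VC bounds say nothing about it.
If we keep it and let the initial logits diverge, Proposition~\ref{prop:hard} brings the error down to $O(\ln^2n/n)$.

\begin{prop}
\label{prop:ntk}
Let $K$ and $\Theta$ be the kernels of a one hidden layer ReLU net under the NTK scaling.
For every $n\ge n_0$ there is a distribution with unit inputs in $\RR^3$ such that $P(S)\ge cn^{-80}$ for all $S$, and yet, with probability at least $1-1/n$ over $S$,
\[
\liminf_{s\to\infty}\err(S)\ge1/5
\]
for all batches, all $\eta\le1$ and all $T(s)\le e^{o(s)}$.
\end{prop}

By Proposition~\ref{prop:hard}, the same net in the standard parameterization reaches error $O(\ln^2n/n)$ on this distribution.
The two examples are constructed in Appendices~\ref{app:bounded} and~\ref{app:ntk}.

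\section{Related work}

The use of (\ref{eq:bayes}) for trained nets was proposed in \cite{vcl,vl} and tested in \cite{mingard}.
Nets conditioned on fitting the data were studied further in \cite{chiang,buzaglo}, and \cite{alexander} shows that in matrix factorization such conditioning can be much worse than gradient descent.
We address the opposite direction, namely whether gradient descent inherits the Bayesian guarantee.
For the square loss with $\Theta=K$, gradient descent does sample the posterior \cite{lee}, but this relies on the dynamics being linear.
Bounds for the mean of the posterior are discussed in \cite{bernstein}.

For the cross-entropy loss, the standard guarantees for gradient descent depend on a margin \cite{soudry,ji,shamir}, while those of \cite{harel} need injected noise.
The closest work in method is \cite{clerico}, which obtains PAC-Bayes bounds from a random initialization alone, by following the density of the weights.
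Its complexity term accumulates the trace of the Hessian along the trajectory.
In our argument a contracted direction costs only $O(\ln n)$, however strongly it is contracted.
Noise added only in the analysis appears in \cite{neu}, where the bound pays for the sensitivity of the loss to this noise.
Lemma~\ref{lem:subspace} lets us avoid such a term.

Diverging logits and the resulting hinge-type dynamics come from \cite{golikov}; see \cite{haas} for deep nets.
Several of our tools are also borrowed.
Inequality (\ref{eq:descent}) is standard, see \cite{ji}.
Lemma~\ref{lem:sobolev} is modeled on the use of Gaussian integration by parts for projections onto cones \cite{meyer}.
Lemma~\ref{lem:entropy} follows the treatment of the score function in \cite{nps}.
Subsets of maximal volume are familiar from rank-revealing factorizations \cite{gu}.
Our symmetrization is that of \cite{catoni,steinke}.

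\section{Conclusions}

Gradient descent need not be a Bayesian sampler in order to satisfy the marginal-likelihood bound.
For constant-kernel models it is enough that the initial logits diverge and that the two kernels are comparable, and the bound can fail without either property.

Our bound exceeds (\ref{eq:bayes}) by a factor $O(\ln n)$ with a large constant.
It therefore establishes the rate, but not the numerical values reported in \cite{vcl,vl}.
We do not know whether the logarithm is necessary.

\appendix

\section{Proofs of the upper bounds}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm.
Four known facts are used.
\begin{enumerate}
\item[(F1)] Talagrand's inequality \cite{talagrand}. For any law $\nu$ on $\RR^D$, one can couple $g\sim\NN(0,I)$ and $v\sim\nu$ so that $\EE|g-v|^2\le2\,\kld{\nu}{\NN(0,I)}$.
\item[(F2)] De Bruijn's identity (see \cite{barron}). Let $\EE|X|^2<\infty$, let $g'\sim\NN(0,I)$ be independent of $X$, and let $p_t$ be the density of $Y_t=X+\sqrt t\,g'$. Then for $t>0$,
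\[
\frac{d}{dt}\kld{p_t}{\NN(0,(1+t)I)}=-\frac12\,\EE\Bigl|\nabla\ln p_t(Y_t)+\frac{Y_t}{1+t}\Bigr|^2.
\]
\item[(F3)] The Donsker--Varadhan inequality. If $\ln\Psi$ is bounded, then $\EE_\mu\ln\Psi\le\kld{\mu}{\nu}+\ln\EE_\nu\Psi$.
\item[(F4)] If $v$ ranges over an affine space of dimension $m$, the sets $\{i\in[N]:\ip v{z_i}\le0\}$ form a class of VC dimension at most $m$ \cite{dudley}. By Sauer's lemma there are at most $(N+1)^m$ of them.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:main}}
\label{app:main}

Fix $N=2n$ labeled points with $\kappa$-comparable inputs, $n$ of which form $S$.
Factor the Gram matrix as $K=\Phi\Phi^T$, where $\Phi\in\RR^{N\times D}$ has full column rank.
Condition~\ref{cond} gives $\Theta=\Phi M\Phi^T$ with $I\preceq M\preceq\kappa I$.
Let $z_i\in\RR^D$ be the $i$-th row of $\Phi$ multiplied by $y_i$, so that $z_i^TMz_i\le1$.
On these $N$ points, (\ref{eq:dyn}) reads $y_if^{(k)}(x_i)=\ip{\theta_k}{z_i}$, where
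\[
\theta_0=sg,\quad g\sim\NN(0,I_D),\qquad
\theta_{k+1}=\theta_k-\eta M\nabla L_k(\theta_k),\qquad
L_k(\theta)=\frac1{|B_k|}\sum_{i\in B_k}\ell(\ip\theta{z_i}).
\]
Write $X=\theta_T/s=g+\Delta(g)$, and let $A(g)$ be the Jacobian of $\Delta$.
The map $\Delta$ is smooth, and both $\Delta$ and $A$ are bounded.

\begin{lemma}
\label{lem:sobolev}
With $\Gamma=\Gamma(S)$, the following hold.
\begin{enumerate}
\item $\EE|\Delta|^2\le8\kappa\Gamma$ and $\EE|A|_F^2\le8\kappa\Gamma$.
\item $X$ has a density.
\item For full batches, $\herr(S)\le3s^2\Gamma/(\eta T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\|v\|^2=v^TM^{-1}v$, so that $\|v\|^2\le|v|^2\le\kappa\|v\|^2$.
Since $\chi\le\min(1,\ell)$ and $\|Mz_i\|\le1$, we have $\|M\nabla L_k\|^2\le L_k$.
By convexity, for every $u$,
\[
\|\theta_{k+1}-u\|^2\le\|\theta_k-u\|^2-2\eta\bigl(L_k(\theta_k)-L_k(u)\bigr)+\eta^2L_k(\theta_k).
\]
Summing over $k$ and using $\eta\le1$, we get
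\begin{equation}
\|\theta_T-u\|^2+\eta\sum_{k<T}L_k(\theta_k)\le|\theta_0-u|^2+2\eta\sum_{k<T}L_k(u).
\label{eq:descent}
\end{equation}
Let $F(v)=\eta s^{-2}\sum_{k<T}L_k(sv)$.
Let $v^*$ minimize $|g-v|^2+2F(v)$, and denote the minimum by $\rho^2$.
Apply (F1) to the law $\nu$ with density $e^{-F}/Z(S)$ with respect to $\NN(0,I)$:
\[
\EE\rho^2\le2\,\kld{\nu}{\NN(0,I)}+2\,\EE_\nu F=2\Gamma.
\]
Put $\Lambda=\eta s^{-2}\sum_{k<T}L_k(\theta_k)$.
Inequality (\ref{eq:descent}) with $u=sv^*$ gives $\|X-v^*\|^2+\Lambda\le\rho^2$.
As $\|g-v^*\|\le\rho$, it follows that
\begin{equation}
\|\Delta\|^2+2\Lambda\le2\|X-v^*\|^2+2\rho^2+2\Lambda\le4\rho^2.
\label{eq:disp}
\end{equation}
In particular $\EE|\Delta|^2\le8\kappa\Gamma$.

Next, $u\ell'(u)\le\max(-u,0)\le\ell(u)$ for all real $u$.
This replaces Euler's identity for the hinge-type loss, and it gives $\ip\theta{\nabla L_k(\theta)}\le L_k(\theta)$.
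Hence $\|\theta_{k+1}\|^2\ge\|\theta_k\|^2-2\eta L_k(\theta_k)$, and so $\|g\|^2-\|X\|^2\le2\Lambda$.
By (\ref{eq:disp}),
\begin{equation}
-2g^TM^{-1}\Delta=\|g\|^2-\|X\|^2+\|\Delta\|^2\le4\rho^2.
\label{eq:radial}
\end{equation}
The matrix $I+A$ is a product of the factors $I-\eta M\nabla^2L_k(\theta_k)$.
Each factor is self-adjoint for the norm $\|\cdot\|$, and its eigenvalues lie in $[3/4,1]$ because $0\le\ell''\le1/4$.
Therefore $(I+A)^TM^{-1}(I+A)\preceq M^{-1}$.
Taking traces gives
\[
\kappa^{-1}|A|_F^2\le\tr(A^TM^{-1}A)\le-2\tr(M^{-1}A).
\]
By Gaussian integration by parts, $\EE\tr(M^{-1}A)=\EE\,g^TM^{-1}\Delta$.
Together with (\ref{eq:radial}) this yields $\EE|A|_F^2\le4\kappa\,\EE\rho^2\le8\kappa\Gamma$, which completes (1).

The matrix $I+A$ is invertible everywhere, so $g\mapsto X$ is a local diffeomorphism. This gives (2).

For full batches the same eigenvalue bound shows that the loss $L$ does not increase along the trajectory.
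Hence $\eta TL(\theta_T)\le s^2\Lambda\le s^2\rho^2$.
The fraction of training mistakes is at most $L(\theta_T)/\ln2$, and $2/\ln2<3$. This gives (3).
\end{proof}

\begin{lemma}
\label{lem:entropy}
Let $g'\sim\NN(0,I)$ be independent of $g$, and let $\tau>0$. Then
\[
\kld{\mathrm{Law}(X+\tau g')}{\NN(0,(1+\tau^2)I)}\le\tfrac12\,\EE|\Delta|^2+\tfrac12\ln(1+\tau^{-2})\,\EE|A|_F^2.
\]
\end{lemma}
\begin{proof}
We use the notation of (F2).
Let $v$ be a smooth compactly supported vector field, and evaluate $v$ and its Jacobian $\nabla v$ at $Y_t$.
Integrating by parts in $g$ and in $g'$, we get
\[
\EE\ip gv=\EE\tr\bigl(\nabla v\,(I+A)\bigr),\qquad
\EE\ip{\sqrt t\,g'}v=t\,\EE\tr\nabla v,\qquad
\EE\ip{A^Tg'/\sqrt t}v=\EE\tr(\nabla v\,A).
\]
Thus $\xi=(g+\sqrt t\,g'-A^Tg'/\sqrt t)/(1+t)$ satisfies $\EE\ip\xi v=\EE\tr\nabla v$ for all such $v$.
This means that $\nabla\ln p_t(Y_t)=-\EE[\xi\mid Y_t]$, that is,
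\[
\nabla\ln p_t(Y_t)+\frac{Y_t}{1+t}=\frac{\EE[\Delta+A^Tg'/\sqrt t\mid Y_t]}{1+t}.
\]
The mean square of this vector is at most $(\EE|\Delta|^2+\EE|A|_F^2/t)/(1+t)^2$.
By joint convexity, the divergence in (F2) is at most $\EE|\Delta|^2/(2t)$, so it vanishes as $t\to\infty$.
It remains to integrate (F2) over $t\ge\tau^2$, using
\[
\int_{\tau^2}^\infty\frac{dt}{(1+t)^2}\le1,\qquad
\int_{\tau^2}^\infty\frac{dt}{t(1+t)^2}\le\ln(1+\tau^{-2}).\qedhere
\]
\end{proof}

Call $C\subseteq[N]$ independent if the vectors $(z_i)_{i\in C}$ are linearly independent; the empty set is included.
Let $V_C$ be their span, and let $\Pi_C$ be the orthogonal projection onto it.

\begin{lemma}
\label{lem:subspace}
Let $\varepsilon>0$, and let $v$ satisfy $\ip v{z_i}\ne0$ whenever $z_i\ne0$.
Then there is an independent $C$ such that
\[
|\Pi_Cv|\le\varepsilon N
\qquad\text{and}\qquad
\varepsilon\,|z_i-\Pi_Cz_i|\le|\ip v{z_i}|\quad\text{for all }i.
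\]
\end{lemma}
\begin{proof}
Discard the zero vectors and put $\hat z_i=z_i/\ip v{z_i}$.
Let $\mathrm{vol}(C)$ be the $|C|$-dimensional volume of the parallelepiped spanned by $(\hat z_i)_{i\in C}$, with $\mathrm{vol}(\emptyset)=1$.
Take the first $C$, in a fixed order, that maximizes $\varepsilon^{|C|}\mathrm{vol}(C)$.
The maximum is positive, so $C$ is independent.

Adding an index $i$ cannot increase the objective.
Hence $\varepsilon\,\mathrm{dist}(\hat z_i,V_C)\le1$, which is the second claim.
Removing $j\in C$ cannot increase it either, so $\mathrm{dist}(\hat z_j,V_{C\setminus\{j\}})\ge1/\varepsilon$.
The reciprocal of this distance is $|\hat z_j^*|$, where $(\hat z_j^*)_{j\in C}$ is the dual basis of $V_C$.
Since $\Pi_Cv=\sum_{j\in C}\ip v{\hat z_j}\hat z_j^*=\sum_{j\in C}\hat z_j^*$, the first claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Arrange the $N$ points in $n$ pairs.
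A uniform $U\in\{0,1\}^n$ sends one member of each pair to the training sample $S_U$ and the other to a ghost sample $S_U'$.
The vectors $z_i$ do not depend on $U$, while $X$ does.
For $E\subseteq[N]$ put
\[
W_U(E)=\tfrac13|E\cap S_U'|-\tfrac23|E\cap S_U|.
\]
For fixed $E$ the pairs contribute independently, and $e^{1/3}+e^{-2/3}<2$.
Hence $\EE_Ue^{W_U(E)}\le1$.

Let $E(v)=\{i:\ip v{z_i}\le0\}$ be the set of mistakes of $v$.
Set $r=1/(2N^2)$, $\varepsilon=r/N$, $\tau=\varepsilon/\sqrt N$ and $\nu=\NN(0,(1+\tau^2)I)$.
Define
\[
\Psi_U(w)=\sum_{C\text{ independent}}e^{-|\Pi_Cw|^2/(2r^2)}\sum_{E\in\{E(v):\,v\in w+V_C\}}e^{W_U(E)}.
\]
This function is bounded, and the term $C=\emptyset$ keeps it away from zero.
We have $\EE_\nu e^{-|\Pi_Cw|^2/(2r^2)}\le r^{|C|}$.
With (F4) this gives
\begin{equation}
\EE_U\EE_\nu\Psi_U\le\sum_{C\subseteq[N]}\bigl((N+1)r\bigr)^{|C|}=\bigl(1+(N+1)r\bigr)^N\le e.
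\label{eq:prior}
\end{equation}

Now fix $U$.
By Lemma~\ref{lem:sobolev}-2, Lemma~\ref{lem:subspace} almost surely applies to $v=X$.
Let $C$ be the resulting set; it does not depend on $g'$.
Put
\[
Y=X+\tau g',\qquad \tilde X=Y-\tau\Pi_Cg'\in Y+V_C.
\]
Given $X$, the variable $\ip{\tilde X-X}{z_i}$ is centered, with variance $\tau^2|z_i-\Pi_Cz_i|^2\le\ip X{z_i}^2/N$.
By Chebyshev's inequality, $E(X)$ and $E(\tilde X)$ differ in at most one index on average.
Moreover, $\EE|\Pi_CY|^2\le\varepsilon^2N^2+\tau^2N\le2r^2$.
Keeping only the term $(C,E(\tilde X))$ of $\Psi_U(Y)$, we obtain
\[
\EE\,W_U(E(X))\le\EE\,W_U(E(\tilde X))+\tfrac23\le\EE\ln\Psi_U(Y)+\tfrac53.
\]
Since $\tau^{-2}=4N^7$ and $N\ge4$, we have $1+\ln(1+\tau^{-2})\le9\ln N$.
Lemmas~\ref{lem:sobolev} and~\ref{lem:entropy} therefore bound $\kld{\mathrm{Law}(Y)}{\nu}$ by $b(S_U)$, where $b(S)=36\kappa\,\Gamma(S)\ln N$.
By (F3) and (\ref{eq:prior}),
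\begin{equation}
\EE_U\exp\bigl(\EE_gW_U(E(X))-b(S_U)\bigr)\le e^{8/3}.
\label{eq:sym}
\end{equation}

Finally, let $S$ and $S'$ be independent samples from $\DD^n$, and let $\mathcal C$ be the event that their inputs are jointly $\kappa$-comparable.
Let $e'$ be the fraction of $S'$ misclassified by the model trained on $S$, averaged over $G$.
Swaps within pairs preserve both $\mathcal C$ and the law of $(S,S')$.
We use (\ref{eq:sym}) on $\mathcal C$ and bound the integrand by $1$ elsewhere:
\[
\EE_{S,S'}\exp\Bigl(\frac n3\bigl(\mathbf 1_{\mathcal C}\,e'-2\,\herr(S)\bigr)-b(S)\Bigr)\le e^{8/3}+1\le e^3.
\]
We have $\EE[\mathbf 1_{\mathcal C}\,e'\mid S]\ge\err(S)-\pi_\kappa(S)$.
Jensen's inequality in $S'$ followed by Markov's inequality in $S$ gives (\ref{eq:main}).

For the last claim we may assume $\pi_\kappa(S)<1$, so that $S$ extends to a comparable collection.
Then Lemma~\ref{lem:sobolev}-3 gives $2\,\herr(S)\le6\Gamma(S)/n\le5\kappa\,\Gamma(S)\ln(2n)/n$.
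\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}
\label{app:hard}

Let $\gamma=(\ln T)/s$, which tends to zero.
If $y_iG(x_i)>\gamma$ for all $i$, then $L_k(sG)\le1/T$ for all $k$.
Hence
\[
Z(S)\ge e^{-1/s^2}\,\PP_G\{y_iG(x_i)>\gamma\text{ for all }i\}.
\]
For every $S$ the right-hand side tends to $P(S)$.
So with probability $1-o(1)$ we have $\Gamma(S)\le\ln(1/P(S))+1/(113\kappa\ln(2n))$.
Substituting this into the last claim of Proposition~\ref{prop:main} finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:deep}}
\label{app:deep}

Let $h(u)=\sum_jc_j^2u^j$, where $c_j$ are the Hermite coefficients of $\phi$.
Let $h_l$ be the $l$-fold composition of $h$, and let $u=x^Tx'$.
Up to a common factor, the kernels are \cite{daniely,jacot}
\[
K=h_H(u)=\sum_jk_ju^j,\qquad
\Theta=\sum_{l=0}^Hh_l(u)\,h_{H-l}'(h_l(u))=\sum_jt_ju^j.
\]
The term $l=H$ equals $K$, so $t_j\ge k_j\ge0$.
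If $h_{H-l}(v)=\sum_ip_iv^i$, then $K=\sum_ip_ih_l(u)^i$, while the $l$-th term of $\Theta$ is $\sum_iip_ih_l(u)^i$.
Hence $k_j=0$ implies $t_j=0$.
Infinitely many $k_j$ are positive because $\phi$ is not a polynomial, and $\sum_jt_j<\infty$ because $h'(1)<\infty$.

Repeated inputs can be removed without affecting Condition~\ref{cond}.
All entrywise powers of the Gram matrix $(x_i^Tx_{i'})$ are positive semi-definite.
For $j\ge J$, Gershgorin's theorem puts the $j$-th power between $I/2$ and $3I/2$.
So we can take
\[
\kappa_J=\max\Bigl(\max_{j<J,\;k_j>0}\frac{t_j}{k_j},\;\frac{3\sum_{j\ge J}t_j}{\sum_{j\ge J}k_j}\Bigr).
\]
For $H=1$ we have $t_j=(1+j)k_j$.
For ReLU, $k_j$ is of order $j^{-5/2}$ for even $j\ge2$ and vanishes for odd $j\ge3$ \cite{daniely}.
This gives $\kappa_J=O(J)$. \qed

\section{Initial logits of a fixed scale}
\label{app:bounded}

Here we prove Proposition~\ref{prop:bounded}.
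Put $R=(1+s)n$ and $Q=n^2R$.
Let $y$ be uniform and $x=yz$, where $z\in\RR^{n^3+3}$ takes the values
\[
z_\pm=\tfrac12(\pm e_1+e_2/Q),\qquad z_j=\tfrac12(e_3-e_2+e_j),\quad4\le j\le n^3+3.
\]
The vector $z_+$ has mass $1/2$, the vector $z_-$ has mass $1/4$, and the $z_j$ share the rest equally.
The model is $f(x)=\ip\theta x$ with $\theta^{(0)}=sg$; in this appendix subscripts of $\theta$ and $g$ denote coordinates.

\paragraph{The marginal likelihood.}
Let $b=\sqrt{2\ln(2n)}$.
The vector $g$ fits $S$ if $|g_1|<1/Q$, $g_2\in[1,2]$, $g_3>2+b$, and $g_j>-b$ for all sampled $j$.
These four events are independent.
Up to constant factors their probabilities are at least $1/Q$, $1$, $n^{-2}$ and $1$.
Hence $P(S)\ge c/(Qn^2)$.

\paragraph{The good events.}
For large $n$, the following hold with probability $0.99$ over $S$.
The frequencies of $z_\pm$ satisfy $p_+\ge0.45$ and $0.2\le p_-\le0.3$, some $z_j$ is sampled, and no $z_j$ is sampled twice.
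Fix such an $S$.
With probability $1/2-o(1)$ over $g$, we have $g_1\ge0$ and $|\theta_i^{(0)}|\le R$ for all $i$.
We show that then, at any time $T\ge1$, either $z_-$ or every unsampled $z_j$ is misclassified.
This gives $\err(S)\ge1/8-o(1)\ge1/9$.

\paragraph{The first coordinate.}
The margins of $z_\pm$ are $v\pm u$, where $u=\theta_1/2$ and $v=\theta_2/(2Q)$.
One step changes $u$ by
\[
\tfrac14\bigl(p_+\chi(v+u)-p_-\chi(v-u)\bigr).
\]
For $u\in[0,0.1]$ we have $\chi(v-u)\le e^{0.2}\chi(v+u)$, so the change is at least $0.02\,\chi(v+u)$.
For any $u$ it is at least $-0.075$.
Initially $u\ge0$ and $|v|\le0.1$.
Hence $u\ge1/200$ at all times $T\ge1$.

Suppose that $z_-$ is classified correctly at time $T$. Then $v>1/200$.
For $T\ge Q^{10}$ we need a stronger estimate.
The vector $w=2Qe_2+(2Q+2)e_3$ has margin $1$ on every point, and initial margins are at least $-2R$.
Apply (\ref{eq:descent}) with $M=I$ and the comparison point $\theta^{(0)}+(\ln T+2R)w$.
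Since the loss does not increase, $L(\theta^{(T)})=O(Q^4\ln^2T/T)\le T^{-1/2}/10$ for large $n$.
On the other hand, $L(\theta^{(T)})\ge p_-\ell(v)\ge e^{-v}/10$.
Thus $v\ge\frac12\ln T$ when $T\ge Q^{10}$.

\paragraph{The remaining points.}
Let $\mu_j=(\theta_3-\theta_2+\theta_j)/2$ be the margins of the sampled $z_j$.
One step applies the increasing $1$-Lipschitz map $\mu\mapsto\mu+\chi(\mu)/(4n)$ to each of them and then adds a common term.
So any two of them stay within $R$ of each other.
Their minimum $\mu$ starts below $3R/2$ and grows by at most $\chi(\mu)$ per step, so $e^\mu$ grows by at most $2$ per step.
Hence every $\mu_j$ is at most $5R/2+\ln(1+2T)$.

The change of $\theta_3$ is the sum of the changes of the sampled $\theta_j$, all of which are non-negative.
If $\theta_3-\theta_2\ge-R$, then some sampled $j$ has $\theta_j\ge-R+(\theta_2-2R)/n$, and so $\mu_j\ge\theta_2/(2n)-3R/2$.
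Since $\theta_2/(2n)=vnR$, this would force
\[
vnR\le4R+\ln(1+2T).
\]
For large $n$ this is impossible.
If $T<Q^{10}$, then $v>1/200$ and the right-hand side is $O(R)$; otherwise $v\ge\frac12\ln T$.
Therefore $\theta_3-\theta_2<-R$.
An unsampled coordinate keeps its initial value, which is at most $R$, so every unsampled $z_j$ is misclassified. \qed

\section{A ReLU net under the NTK scaling}
\label{app:ntk}

Here we prove Proposition~\ref{prop:ntk}; constants in $O(\cdot)$ are absolute.
For unit inputs at an angle $\psi$, the kernels are
\[
K=\frac{\sin\psi+(\pi-\psi)\cos\psi}{2\pi}=\frac12-\frac{\psi^2}4+O(\psi^3),\qquad
\Theta=K+\frac{(\pi-\psi)\cos\psi}{2\pi}=1-\frac\psi{2\pi}+O(\psi^2).
\]
Put $\varepsilon=n^{-32}$ and $\beta=n^{-40}$.
Draw $y$ uniformly, draw $u$ uniformly from $\{j\varepsilon/n^3:1\le j\le n^3\}$, and take the input
\[
x^y(u)=(\cos\beta\cos u,\;\cos\beta\sin u,\;y\sin\beta).
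\]
The two classes are parallel arcs near $e_1$.

\paragraph{The marginal likelihood.}
Write $G(x)=\int\max(w^Tx,0)\,dW(w)$, where $W$ is a white noise with intensity $\NN(0,I_3)$.
Let $v=\int w\,\mathbf 1[w_1>0]\,dW(w)\sim\NN(0,I/2)$, and let $r(x)=G(x)-v^Tx$.
The integrand of $r(x)$ is $O(\varepsilon|w|)$, and it vanishes outside a cone of Gaussian measure $O(\varepsilon)$.
Hence $\EE\,r(x)^2=O(\varepsilon^3)$.
By joint Gaussianity, $\EE[r(x)^2\mid v]=O(\varepsilon^3)$ whenever $|v|\le3$.

The event $|v_1|,|v_2|\le\beta/4$, $v_3\in[1,2]$ has probability of order $\beta^2$, and on it $y_iv^Tx_i>\beta/4$ for all $i$.
Given such a $v$, Markov's inequality gives $\max_i|r(x_i)|\le\beta/4$ with probability $1-O(n\varepsilon^3/\beta^2)\ge1/2$.
Thus $P(S)\ge c\beta^2$.

\paragraph{The total size of the updates.}
With probability at least $1-1/n$ the sampled values $u_i$ are distinct; assume this.
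Let $q_i=\Theta(x_i,e_1)\ge1/2$, and let $\Theta_1$ be the matrix with entries
\[
\Theta(x_i,x_j)-q_iq_j=\min(u_i,u_j)/\pi+O(\beta).
\]
The quadratic form of $(\min(u_i,u_j))$ is the sum of squared tail sums of its argument, weighted by gaps of size at least $\varepsilon/n^3$.
Its eigenvalues are therefore at least $\varepsilon/(4n^3)$.
So for large $n$ we have $\Theta_1\succeq\lambda I$ with $\lambda=\varepsilon/(20n^3)$, and the diagonal of $\Theta_1$ is at most $\varepsilon$.
With $\|b\|^2=b^T\Theta_1^{-1}b$, this gives $|b_i|\le\sqrt\varepsilon\,\|b\|$.

Let $c_{k,i}\ge0$ be the coefficient of $y_i\Theta(\cdot,x_i)$ at step $k$ of (\ref{eq:dyn}), and let $\Sigma=\sum_{k<T}\sum_ic_{k,i}$.
Write $h_k=f^{(k)}(e_1)$ and $f^{(k)}(x_i)=h_kq_i+b_{k,i}$.
Then
\[
h_{k+1}=h_k+\sum_ic_{k,i}y_iq_i,\qquad b_{k+1}=b_k+\Theta_1(c_{k,i}y_i)_i.
\]
Let $B=\max_{k\le T}\|b_k\|$.
Since $\|b_T-b_0\|^2\ge\lambda\Sigma^2/n$, we have $\Sigma\le2B\sqrt{n/\lambda}$.

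Let $\omega(0)=0$, and let $\omega'(h)$ be $h$ clipped to $[-2\sqrt\varepsilon B,2\sqrt\varepsilon B]$.
Put $m_{k,i}=y_if^{(k)}(x_i)$. We claim that
\[
y_i\bigl(b_{k,i}+\omega'(h_k)q_i\bigr)\le\max(m_{k,i},0).
\]
If $y_ih_k\ge-2\sqrt\varepsilon B$, the left-hand side is at most $m_{k,i}$.
Otherwise it is non-positive, because $|b_{k,i}|\le\sqrt\varepsilon B$.
Since $\omega'$ is $1$-Lipschitz, $\Theta\le1$ and $\sum_ic_{k,i}\le1$, one step increases $\frac12\|b_k\|^2+\omega(h_k)$ by at most
\[
\sum_ic_{k,i}\bigl(\max(m_{k,i},0)+\tfrac12\bigr)\le(1+\ln T)\sum_ic_{k,i}+\frac1T.
\]
Here we used $\chi(m)\max(m-\ln T,0)\le1/T$.
Summing over steps gives
\[
\tfrac12B^2\le\tfrac12\|b_0\|^2+2\sqrt\varepsilon B|h_0|+(1+\ln T)\Sigma+1.
\]
Substituting the bound on $\Sigma$ and solving for $B$, we get
\[
B\le\|b_0\|+4\sqrt\varepsilon\,|h_0|+4\sqrt{n/\lambda}\,(1+\ln T)+2.
\]
Each $b_{0,i}=s(G(x_i)-q_iG(e_1))$ has standard deviation $O(s\varepsilon)$, so $\EE\|b_0\|=O(sn^2\sqrt\varepsilon)$.
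Since $\ln T=o(s)$, we conclude that $\EE\Sigma=O(sn^4)$ for all large $s$.

\paragraph{The test error.}
Take a grid value $u$ that was not sampled, and let $x^\pm=x^\pm(u)$.
The distances from any $x_i$ to $x^+$ and to $x^-$ are at least $\varepsilon/(2n^3)$, and their squares differ by $4\sin^2\beta$.
Hence
\[
|\Theta(x^+,x_i)-\Theta(x^-,x_i)|=O(\beta^2n^3/\varepsilon)=O(\beta n^{-5}).
\]
So the expected absolute change of $f(x^+)-f(x^-)$ during training is $O(s\beta/n)$.
The initial value of this difference is a centered Gaussian with standard deviation of order $s\beta$.
Applying Markov's inequality at the level $s\beta/\sqrt n$, we find that $f^{(T)}(x^+)\le f^{(T)}(x^-)$ with probability at least $1/2-O(n^{-1/2})$.
In this case one of the two points is misclassified.
Unsampled values of $u$ have total mass at least $1-n^{-2}$, so $\err(S)\ge1/4-O(n^{-1/2})\ge1/5$. \qed

\end{document}
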